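# Exact Interpolation by Narrow Analytic Reconstruction in Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The split federated learning framework SplitMe trains an inverse model that maps labels to hidden activations, and then fits each forward server layer to those activations by ridge regression. However, its convergence analysis stops before this last step. We ask what the recovered network can fit, and whether its targets need training at all. There are two obstacles: (i) with $C$ classes, every layer passes each sample through only $C$ numbers, and (ii) every calibrated predictor is a dead end. We prove that an untrained inverse model overcomes both. With random targets in sign-mirrored pairs, a ReLU network of width $4C$ fitted by least squares almost surely interpolates almost every training set at finite depth, whatever the sample size and labels. Both the signs and the kink of the ReLU matter. With the nonnegative targets that SplitMe reads from a ReLU inverse model, weak linear signal leaves the network affine on the training set at every depth and width. With GELU, SiLU or softplus and bounded mirrored targets, every fixed width has an open set of two-class data on which the training error stays near 50% or above at every depth.

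## I. Introduction

Split Federated Learning (SFL) [1] divides a network between clients and a server, at the price of an exchange of activations and gradients for every mini-batch. Gu, You, Ren and Guo [2] remove this exchange in SplitMe, a framework for the Open Radio Access Network (O-RAN). Their server trains an *inverse* model, from labels to the cut layer. The forward server-side model is produced only at the end, with one regression per layer.

The deployed server is therefore the output of a procedure that the analysis in [2] does not cover. This raises a question: *what can layer-wise analytic reconstruction fit, and does it need a trained inverse model to do so?*

Two features of the procedure suggest a pessimistic answer. **(i) A bottleneck at every layer.** The targets depend only on the label. With $C$ classes, each fitted weight matrix has rank at most $C$, and two samples merged by one layer are never separated again. *A positive result must show that harmful merges do not occur.* **(ii) Many dead ends.** If the current scores are calibrated, no function of them has smaller squared loss. Every partition of the training set gives such scores. *A positive result must show that the layers do not approach any of them, except the labels themselves.*

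**Table I. Training-loss guarantees for closed-form layer-wise learning ($N$ samples).**

| Method | Width | Guarantee |
|---|---|---|
| ACnnL, dense layers [3] | at least $N$ | exact fit under full row rank |
| SSFN [4] | at least $2C$ | non-increasing |
| DeepAFL [5] | any | non-increasing, limit not identified |
| Kernel mean embedding [6] | infinite | optimum in the limit, tuned bandwidths |
| Theorem 1 | $4C$ | exact fit of generic data, untrained targets |

In this paper, we write the reconstruction as a recursion on class scores and study it as the depth grows. We make four contributions.

- We prove that untrained mirrored targets give exact interpolation at width $4C$ (Theorem 1). Width $C-1$ is necessary. To our knowledge, this is the first zero-loss guarantee for label-target analytic learning at a width independent of $N$.
- We give a condition under which no ReLU inverse model, however it is trained, makes the reconstruction of [2] nonlinear on the training set (Theorem 2).
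- We prove that Theorem 1 fails for smooth versions of the ReLU. On an open set of data they converge to isotonic regression instead (Theorem 3).
- We show that choosing the targets from the current scores bounds the depth by $O(N/C)$ at width $6C$ (Theorem 4).

## II. Related Works

**Analytic learning**: ACnnL [3], on which SplitMe builds, regresses each layer onto a Gaussian encoding of the labels. It proves an exact fit when the layer input has full row rank. O'Shea and Rajendran [7] point out the rank deficiency of pure label targets, which is obstacle (i), and avoid it by mixing the input into the targets. SSFN [4] uses mirrored ReLU pairs to carry the previous prediction forward, so that the loss cannot increase. We borrow this device, which also underlies the looks-linear initialization [8]. DeepAFL [5] obtains monotonicity from analytic residual blocks. Wu et al. [6] reach the optimum of a kernel dependence objective with infinite-dimensional features. *None of these results shows that the loss reaches zero at bounded width.*

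**Calibration and memorization**: Regressing labels on functions of the current predictions appears in calibrated least squares [9]. Błasiok et al. [10] connect calibration with the inability of an extra layer to reduce the loss, and Corollary 1 is an instance of their principle. Narrow networks are known to memorize when their weights or controls are constructed for the data set [11]–[13]. **Theorem 1 involves no such construction: the targets ignore the data, and each layer is fitted once.**

## III. Design of the Reconstruction

### A. System Model

**Data.** The server holds $N$ samples from the participants of the final round. Their smashed data form $Z\in\mathbb R^{N\times d_z}$. Their one-hot labels form $Y\in\{0,1\}^{N\times C}$, with columns $y_a$. All $C\ge2$ classes occur. The all-reduce in [2] gives the same result as pooling, so the division among clients plays no role.

**Targets.** The target of forward layer $\ell$ is $YT_\ell$, where row $a$ of $T_\ell\in\mathbb R^{C\times w_\ell}$ is supplied by the inverse model for class $a$. The last layer has $T_{L_s}=I$. In [2], the other $T_\ell$ are *activated* outputs of the inverse layers, and the activation $\sigma$ is left unspecified.

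**Notation.** Norms are Euclidean or Frobenius. We write $\operatorname{col}$ for column space and $\Pi_V$ for orthogonal projection onto $V$. Scalar functions act entrywise. The loss is $R(P)=\|Y-P\|^2$.

### B. Workflow of the Reconstruction

Step 4 of SplitMe starts from $O_1=[Z,\mathbf 1]$ and computes

$$\Theta_\ell=(O_\ell^\top O_\ell+\gamma I)^\dagger O_\ell^\top YT_\ell,\qquad O_{\ell+1}=[\sigma(O_\ell\Theta_\ell),\mathbf 1].$$

The pseudoinverse lets us include $\gamma=0$. Put $\Phi_\ell=(O_\ell^\top O_\ell+\gamma I)^\dagger O_\ell^\top Y$. Since $\Theta_\ell=\Phi_\ell T_\ell$, the procedure becomes

$$P_\ell=O_\ell\Phi_\ell,\qquad O_{\ell+1}=[\sigma(P_\ell T_\ell),\mathbf 1].\tag{1}$$

We call $P_\ell\in\mathbb R^{N\times C}$ the *scores* and $P_1$ the *linear probe*. A model of depth $L_s$ outputs $P_{L_s}$ and predicts the class with the largest score. Since $P_\ell$ depends only on earlier targets, one infinite sequence describes all depths.

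A new input $z$ enters the network only through $[z,1]\Phi_1$. In the three-class experiment of [2], the eight server layers are thus a function of three linear scores.

### C. Convergence Analysis

**Assumption 1.** *(mirrored targets)* We have $\gamma=0$ and $T_\ell=[G_\ell,-G_\ell]$, where $G_\ell\in\mathbb R^{C\times m}$ has rank $C$. The function $\sigma(x)-\sigma(-x)$ is a nonzero multiple of $x$.

ReLU, leaky ReLU, GELU, SiLU and softplus all qualify. Under Assumption 1, the space $V_\ell=\operatorname{col}(O_{\ell+1})$ contains $\operatorname{col}(P_\ell)$, and $P_{\ell+1}=\Pi_{V_\ell}Y$. Hence

$$R(P_\ell)-R(P_{\ell+1})=\|P_{\ell+1}-P_\ell\|^2=\|\Pi_{V_\ell}(Y-P_\ell)\|^2.\tag{2}$$

Every row of $P_\ell$ sums to one, because the rows of $Y$ do and $\mathbf 1\in\operatorname{col}(O_\ell)$.

**Assumption 2.** *(untrained targets)* The $G_\ell$ are i.i.d. and independent of the data. Either they have independent standard Gaussian entries and $m\ge2C$, or they are uniform among matrices with orthonormal rows and $m\ge3C$.

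The second case is an inverse model at its looks-linear initialization [8]. Give it zero biases, first weight $[W_1,-W_1]$, and later weights $\left[\begin{smallmatrix}W_j&-W_j\\-W_j&W_j\end{smallmatrix}\right]$, where the $W_j$ are independent and uniform with orthonormal rows. If $\sigma(x)-\sigma(-x)=x$, its *pre-activations* on the $C$ labels are $[F_j,-F_j]$ with $F_j=W_1\cdots W_j$. These products are i.i.d. uniform.

For leaky ReLU, the same targets can also be supplied as activated outputs, exactly as in [2]. It suffices to take the inverse weights $T_{\ell+1}^\dagger\sigma^{-1}(T_\ell)$.

**Definition 1.** *(calibration)* The *cells* of a score matrix $P$ are the maximal sets of samples with equal rows. We call $P$ *calibrated* if each row equals the average label over its cell. With $u$ uniform on the unit sphere of $\mathbb R^C$, define the kernel calibration error (compare [14]) by

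$$\mathrm{CE}(P)^2=\mathbb E_u\big\|N^{-1}(Y-P)^\top|Pu|\big\|^2 .$$

**Theorem 1.** *(interpolation)* Let $\sigma(x)=\max(x,\alpha x)$ with $0\le\alpha<1$, and let Assumptions 1 and 2 hold.

(a) For every data set, $P_\ell$ converges almost surely to a calibrated matrix $P_*$, and $\sum_\ell\|P_\ell-P_*\|<\infty$.

(b) Fix any labels and all columns of $Z$ except the first. For Lebesgue-almost every first column, there is almost surely a finite $L^*$ such that $P_\ell=Y$ for all $\ell\ge L^*$.

One generic coordinate of the smashed data is enough, even when $d_z=1$. Gaussian targets achieve this at width $2m=4C$. Since $Y$ has rank $C$, an exact fit needs at least $C-1$ units in the last hidden layer.

**Corollary 1.** In the setting of Theorem 1, for every data set and every $L$,

$$\frac1L\sum_{\ell=1}^L\mathbb E\,\mathrm{CE}(P_\ell)\le\frac1{\sqrt L}.$$

**Corollary 2.** Fix data and targets for which the conclusion of Theorem 1(b) holds, and fix $L_s\ge L^*$. For all sufficiently small $\gamma>0$, the ridge reconstruction of depth $L_s$ classifies every training sample correctly.

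These three statements are proved in Appendix A. We turn next to the activated outputs of a ReLU inverse model, which are nonnegative whatever its weights.

**Theorem 2.** *(linear regime)* Let $\sigma$ be the ReLU, let $\gamma\ge0$, and let all $T_\ell$ be entrywise nonnegative. Let $V\subseteq\mathbb R^N$ be a subspace containing $\mathbf 1$ and $\operatorname{col}(P_1)$. Let $\pi_a$ be the frequency of class $a$, and put

$$\beta_a=\|\Pi_V(y_a-\pi_a\mathbf 1)\|,\qquad h_i=(\Pi_V)_{ii}.$$

Suppose that every sample $i$ with $h_i<1$ satisfies

$$\sqrt{h_i}\,\big(\beta_a+\pi_a\sqrt\gamma/2\big)\le\pi_a\quad\text{for all }a.\tag{3}$$

Then $\operatorname{col}(P_\ell)\subseteq V$ for every $\ell$ and all widths.

Outliers can be exempted from (3) by adding their coordinate vectors to $V$.

**Corollary 3.** Fix $\gamma\ge0$. Let the samples be i.i.d., with bounded smashed data, nonsingular covariance and equal class means. Almost surely, for all large $N$, every ReLU reconstruction with nonnegative targets is affine in $z$ on the training set. Its loss is at least $1-o(1)$ times that of the best constant, uniformly over depths, widths and targets.

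Appendix B gives the proofs. Concentric rings with a density satisfy both Corollary 3 and Theorem 1(b). On such data, no training of a ReLU inverse model helps when its activations are used, while the pre-activations of an untrained one give an exact fit.

Monotone loss and signed random targets do not by themselves imply Theorem 1.

**Theorem 3.** *(isotonic regime)* Let $C=2$, let Assumption 1 hold, and let $\sigma$ be real analytic on $\mathbb R$. Fix $m\ge2$, $d_z\ge1$, $b\ge1$ and $0<\eta<1/2$. There are a sample size $N$, labels, and a nonempty open set of matrices $Z$ on which the following hold.

(a) For every sequence $G_\ell$ with entries in $[-b,b]$, each $P_\ell$ ranks the samples as $P_1$ does. It misclassifies at least a fraction $1/2-\eta$ of them.

(b) Suppose that $\sigma$ is not a polynomial and the $G_\ell$ follow the orthonormal case of Assumption 2. Then the first column of $P_\ell$ converges almost surely to the isotonic regression of $y_1$ on the probe.

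Appendix C gives the proof. On almost every data set in this open set, the same random orthonormal targets lead to zero error with ReLU and to at least $1/2-\eta$ error with GELU.

## IV. Depth Optimization

### A. Problem Formulation

Theorem 1 does not bound $L^*$. Each layer costs the server an all-reduce, so an explicit depth is useful. We keep recursion (1) and Assumption 1, but allow $G_\ell$ to depend on $P_\ell$. This needs no further communication with the clients.

### B. Solution

Samples with equal score rows keep equal rows in all later layers. Algorithm 1 uses each layer to merge samples of the same class.

**Algorithm 1: Selection of $G_\ell$, with $k=m-C+2$.**

1. Choose $v\in\mathbb Q^C$ whose inner products with the $n$ distinct rows of $P_\ell$ are distinct. Call them $x_1>\dots>x_n$, and set $x_{n+1}=-\infty$.
2. For $j\le\min(k,n)$, choose a rational $\tau_j\in(x_{j+1},x_j)$ and take $v-\tau_j\mathbf 1$ as a column.
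3. Add rational columns to obtain a $C\times m$ matrix of rank $C$.

**Theorem 4.** Let $\sigma$ be as in Theorem 1, $m\ge2C$ and $N>C$. Fix any labels and all columns of $Z$ except the first. For almost every first column, Algorithm 1 gives $P_{L_s}=Y$ with

$$L_s\le1+\Big\lceil\frac{N-C}{m-2C+2}\Big\rceil .$$

The proof is in Appendix D.

## V. Numerical Examples

The following two-class examples can be checked by hand.

*Nonnegative targets:* Take $Z=(0,1,2,3)^\top$ and $y_1=(0,1,0,1)^\top$. For $V=\operatorname{col}[Z,\mathbf 1]$, we have $\max_ih_i=0.7$ and $\beta_a^2=0.2$. Condition (3) holds for all $\gamma\le1/4$. In this range, no ReLU inverse model makes the reconstruction of [2] classify all four samples correctly.

*Mirrored targets:* On the same data with $\gamma=0$, the probe is $p=(0.2,0.4,0.6,0.8)^\top$. Give $G_1$ the columns $(0.55,-0.45)^\top$ and $(0.45,-0.55)^\top$. The features $\mathbf 1$, $p$, $(p-0.45)_+$ and $(p-0.55)_+$ span $\mathbb R^4$, so $P_2=Y$.

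*Exceptional data:* For $Z=(-1,0,1)^\top$ and $y_1=(0,1,0)^\top$, the probe and all later scores are constant. Thus "almost every" cannot be removed from Theorem 1(b).

## VI. Conclusions

We have shown that analytic reconstruction needs neither trained targets nor large width to fit its training set. Mirrored random targets and a ReLU suffice. Nonnegative targets can confine it to affine functions, and smooth activations can confine it to monotone functions of the probe.

The fitting guarantees concern training data. On new data, no reconstruction can beat the best function of the linear probe. We have not bounded $L^*$ for random targets, nor how small $\gamma$ must be in Corollary 2. We also leave open unmirrored signed targets, and smooth activations with three or more classes.

## Appendix A: Proof of Theorem 1

Let $\mathcal F_\ell$ be generated by $G_1,\dots,G_{\ell-1}$. We use Lévy's extension of the Borel–Cantelli lemma [15, §12.15]: almost surely, events $A_\ell\in\mathcal F_{\ell+1}$ occur infinitely often if and only if $\sum_\ell\Pr(A_\ell\mid\mathcal F_\ell)=\infty$.

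We need two consequences of Assumption 2.

- **(R1)** The direction of each column of $G_\ell$ is uniform on the sphere.
- **(R2)** The directions of the first $2C$ columns lie in any given nonempty open subset of $(\mathbb S^{C-1})^{2C}$ with positive probability.

(R1) follows from rotation invariance. (R2) is clear in the Gaussian case. In the orthonormal case, the uniform law has full support, and every small $C\times2C$ matrix $M$ extends to the matrix $[M,(I-MM^\top)^{1/2},0]$ with orthonormal rows.

Write $g_{\ell j}$ for the columns of $G_\ell$. Since $\sigma(x)+\sigma(-x)=(1-\alpha)|x|$ and $P_\ell\mathbf 1=\mathbf 1$,

$$V_\ell=\operatorname{col}\big[P_\ell,\ |P_\ell g_{\ell1}|,\dots,|P_\ell g_{\ell m}|\big].\tag{4}$$

In particular, $V_\ell$ contains each $(P_\ell g_{\ell j})_+$.

**Step 1 (Convergence to a calibrated matrix).** Let $u$ be the direction of $g_{\ell1}$. The vector $|P_\ell u|$ lies in $V_\ell$. Its norm is at most $\|Yu\|\le\sqrt N$, since $P_\ell$ is a projection of $Y$. Projecting onto this one vector in (2) gives

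$$\mathbb E[R(P_\ell)-R(P_{\ell+1})\mid\mathcal F_\ell]\ge N\,\mathrm{CE}(P_\ell)^2.$$

Since $R(P_1)\le N$,

$$\sum_{\ell\ge1}\mathbb E\,\mathrm{CE}(P_\ell)^2\le1.\tag{5}$$

Corollary 1 follows by the Cauchy–Schwarz inequality.

By (5) and continuity, almost surely every limit point $P$ of the bounded sequence $P_\ell$ has $\mathrm{CE}(P)=0$. Let $c_S$ be its row on cell $S$, and let $\rho_S$ be the sum of the rows of $Y-P$ over $S$. Then

$$\sum_S|c_S\cdot u|\,\rho_S=0\qquad\text{for all }u\in\mathbb R^C.$$

The $c_S$ are distinct and each sums to one, so no two are parallel. At a point of $c_S^\perp$ lying on no other such hyperplane, all the other terms are differentiable. Hence $\rho_S=0$, and $P$ is calibrated.

A calibrated matrix is determined by its cells, so there are finitely many. By (2), $\|P_{\ell+1}-P_\ell\|\to0$. Therefore $P_\ell$ converges to one of them. In Steps 2–4 we fix one deterministic calibrated matrix $P_*$, and "cell" means a cell of $P_*$.

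**Step 2 (Isolating a cell).** For a set $S$ of samples, let $D_S$ be its diagonal indicator matrix, and put $U_S(P)=\operatorname{col}(D_SP)$. This space contains $\mathbf 1_S=D_SP\mathbf 1$. Say that layer $\ell$ *isolates* $S$ if $U_S(P_\ell)\subseteq V_\ell$.

**Lemma 1.** There are $r,q>0$ such that, whenever $\|P_\ell-P_*\|\le r$, each given cell is isolated with conditional probability at least $q$.

*Proof.* Choose $v$ so that the numbers $c_S\cdot v$ are distinct. Fix a cell $S$, and choose $\tau_1<c_S\cdot v<\tau_2$ with no other such number in $[\tau_1,\tau_2]$. Let $H$ be the union of the cells whose number exceeds $\tau_2$.

Let $u_1,u_2$ be the directions of $v-\tau_1\mathbf 1$ and $v-\tau_2\mathbf 1$. Then $P_*u_1$ is positive on $H\cup S$ and negative elsewhere, while $P_*u_2$ is positive on $H$ and negative elsewhere. For small $r$, these signs persist when the matrix and the directions move by at most $r$.

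By (R2), the following event has a fixed positive probability: the first $C$ column directions are linearly independent and within $r$ of $u_1$, and the next $C$ are linearly independent and within $r$ of $u_2$. On this event, the vectors $(P_\ell g_{\ell j})_+$ from the two groups span $\operatorname{col}(D_{H\cup S}P_\ell)$ and $\operatorname{col}(D_HP_\ell)$. Subtracting gives $U_S(P_\ell)\subseteq V_\ell$. Take the smallest $r$ and $q$ over the cells. ∎

The probability $q$ does not shrink as the scores within a cell draw together. This is where the piecewise linearity of $\sigma$ is essential.

**Step 3 (Summable distances).** We adapt the Łojasiewicz finite-length argument [16]. Let $U_\ell$ be the orthogonal sum of the spaces $U_S(P_\ell)$ over all cells. Put

$$Q_\ell=\Pi_{U_\ell}Y,\qquad\Gamma_\ell=\|Q_\ell-P_\ell\|^2,\qquad e_\ell=R(P_\ell)-R(P_*).$$

The columns of both $P_\ell$ and $P_*$ lie in $U_\ell$. By Pythagoras' theorem,

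$$e_\ell=\Gamma_\ell-\|Q_\ell-P_*\|^2.$$

On the event $E_\ell=\{\|P_\ell-P_*\|\le r,\ e_\ell\ge0\}$, it follows that

$$e_\ell\le\Gamma_\ell,\qquad\|Q_\ell-P_*\|\le\sqrt{\Gamma_\ell},\qquad\|P_\ell-P_*\|\le2\sqrt{\Gamma_\ell}.\tag{6}$$

Moreover, $\Gamma_\ell=\sum_S\|\Pi_{U_S(P_\ell)}(Y-P_\ell)\|^2$, so some cell contributes at least $\Gamma_\ell/N$. By Lemma 1 and (2), on $E_\ell$ we have $e_{\ell+1}\le e_\ell-\Gamma_\ell/N$ with conditional probability at least $q$.

Let $\psi(x)=\operatorname{sign}(x)\sqrt{|x|}$. If $\Gamma_\ell>0$, its slope is at least $1/(2\sqrt{\Gamma_\ell})$ on $[-\Gamma_\ell,\Gamma_\ell]$. On $E_\ell$, this interval contains $[e_\ell-\Gamma_\ell/N,e_\ell]$. Since $e_\ell$ never increases,

$$\mathbb E[\psi(e_\ell)-\psi(e_{\ell+1})\mid\mathcal F_\ell]\ge\frac q{2N}\sqrt{\Gamma_\ell}\,\mathbb 1_{E_\ell}.$$

The sequence $\psi(e_\ell)$ is bounded by a constant. Taking expectations and telescoping shows that $\sum_\ell\sqrt{\Gamma_\ell}\,\mathbb 1_{E_\ell}<\infty$ almost surely.

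If $P_\ell\to P_*$, then $e_\ell$ decreases to zero and $E_\ell$ holds for all large $\ell$. By (6), almost surely on this event,

$$\sum_\ell\|P_\ell-P_*\|<\infty\qquad\text{and}\qquad Q_\ell\to P_*.\tag{7}$$

A union over the finitely many $P_*$ proves part (a).

**Step 4 (A wrong limit forces an exact tie).** Say that layer $\ell$ *cuts* a cell if some $P_\ell g_{\ell j}$ takes both a positive and a negative value on it. By (R1), one column separates rows $p,p'$ with probability equal to their angle divided by $\pi$.

Every point of the segment from $p$ to $p'$ has coordinate sum one, and hence norm at least $C^{-1/2}$. The angle is therefore at most $\sqrt C\|p-p'\|$. A union bound gives

$$\Pr(\text{layer }\ell\text{ cuts some cell}\mid\mathcal F_\ell)\le mN^2\sqrt C\,\|P_\ell-P_*\|.$$

By (7) and Lévy's lemma, almost surely on $\{P_\ell\to P_*\}$ only finitely many layers cut a cell.

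If $S$ is not cut, then $D_S|P_\ell g_{\ell j}|=\pm D_SP_\ell g_{\ell j}$ for every $j$. By (4), $U_S(P_{\ell+1})\subseteq U_S(P_\ell)$. A decreasing sequence of subspaces of $\mathbb R^N$ stabilizes. Thus $Q_\ell$ is eventually constant, and (7) gives $Q_\ell=P_*$ for some finite $\ell$. At this layer, every column of $Y-P_*$ is orthogonal to every $U_S(P_\ell)$.

Suppose that $P_*\ne Y$. Some cell $S$ then consists of a nonempty set $A$ of samples from a class $a$ and a nonempty set $B$ of samples from other classes. The orthogonality gives

$$\sum_{i\in S}\Big(Y_{ia}-\frac{|A|}{|S|}\Big)(P_\ell)_{ia}=0,$$

which is equivalent to

$$\frac1{|A|}\sum_{i\in A}(P_\ell)_{ia}-\frac1{|B|}\sum_{i\in B}(P_\ell)_{ia}=0.\tag{8}$$

Call (8) a *tie* whenever $A$ is a nonempty subset of class $a$ and $B$ is a nonempty subset of its complement.

**Step 5 (Ties are exceptional).** Write $Z=[\zeta,Z']$, with $Z'$ fixed.

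**Lemma 2.** Fix matrices $G_1,\dots,G_{L-1}$ of rank $C$. For almost every $\zeta\in\mathbb R^N$, the matrix $P_L$ has no tie.

*Proof.* Fix diagonal matrices $\Sigma_{\ell j}$ with entries $\pm1$. For every $\zeta$, define a recursion with frozen signs:

$$\tilde P_1=\Pi_{\operatorname{col}[\zeta,Z',\mathbf 1]}Y,\qquad
\tilde P_{\ell+1}=\Pi_{\operatorname{col}[\tilde P_\ell,\ \Sigma_{\ell1}\tilde P_\ell g_{\ell1},\ \dots,\ \Sigma_{\ell m}\tilde P_\ell g_{\ell m}]}Y.$$

By (4), the true recursion at any $\zeta$ agrees with one of these finitely many recursions. It suffices to treat one of them and one triple $(a,A,B)$.

Each $\tilde P_\ell$ agrees almost everywhere with a rational function of $\zeta$. To see this, let $M(\zeta)$ be a rational matrix, and let $M_0$ consist of a maximal set of its columns that is independent over the field $\mathbb R(\zeta)$. The function $\det(M_0^\top M_0)$ is a sum of squares of minors that are not all zero. Outside a proper algebraic set, the projection onto $\operatorname{col}M$ therefore equals $M_0(M_0^\top M_0)^{-1}M_0^\top$. The claim follows by induction.

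Hence the left side of (8), evaluated at $\tilde P_L$, agrees almost everywhere with a rational function $t(\zeta)$. We evaluate it on the open ball $\|\zeta-y_a\|<1/2$, where the frozen signs need not be the true signs.

On this ball, column $a$ of $\tilde P_1$ is at distance less than $1/2$ from $y_a$. Each later projection space contains the preceding column, so this distance never increases. Column $a$ of $\tilde P_L$ thus exceeds $1/2$ on $A$ and is below $1/2$ on $B$. So $t>0$ almost everywhere on the ball. A nonzero rational function vanishes only on a null set. ∎

**Step 6 (Finite depth).** Each $P_\ell$ is a Borel function of $\zeta$ and the targets. By Lemma 2 and Fubini's theorem, for almost every $\zeta$ there is almost surely no tie at any layer. Step 4 then gives $P_\ell\to Y$.

The cells of $Y$ are the classes. By Lemma 1 and Lévy's lemma, each class $a$ is almost surely isolated by some layer $\ell$. Then $y_a\in V_\ell$, so column $a$ of $P_{\ell+1}$ equals $y_a$. By (4), it equals $y_a$ in all later layers. There are finitely many classes, which proves part (b). ∎

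**Proof of Corollary 2.** Use a superscript for the ridge parameter. We show by induction that $P_\ell^\gamma=P_\ell^0+\mathcal O(\gamma)$ as $\gamma\to0$.

Suppose that $O_\ell^\gamma=O_\ell^0+\mathcal O(\gamma)$, which holds for $\ell=1$. Let $k$ be the rank of $O_\ell^0$. The top $k$ singular values of $O_\ell^\gamma$ stay bounded away from zero, and the others are $\mathcal O(\gamma)$. Their ridge factors $s^2/(s^2+\gamma)$ are $1-\mathcal O(\gamma)$ and $\mathcal O(\gamma)$, respectively.

Because of the spectral gap, the projection onto the top $k$ left singular vectors is $\Pi_{\operatorname{col}O_\ell^0}+\mathcal O(\gamma)$. This gives the estimate for $P_\ell^\gamma$. Since $\sigma$ is Lipschitz, the hypothesis passes to layer $\ell+1$. Thus $P_{L_s}^\gamma\to Y$. ∎

## Appendix B: Proof of Theorem 2

Suppose that $\operatorname{col}(P_\ell)\subseteq V$, which holds for $\ell=1$. Let $f=O_\ell\phi$ be column $a$ of $P_\ell$, and let $\phi_0$ be the coefficient of $\mathbf 1$. Put $u=f-\pi_a\mathbf 1\in V$. The normal equations $O_\ell^\top(y_a-f)=\gamma\phi$ give

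$$\langle u,y_a-f\rangle=\gamma(\|\phi\|^2-\pi_a\phi_0)\ge-\gamma\pi_a^2/4.$$

Since $y_a-f=(y_a-\pi_a\mathbf 1)-u$, we obtain $\|u\|^2\le\beta_a\|u\|+\gamma\pi_a^2/4$. Hence $\|u\|\le\beta_a+\pi_a\sqrt\gamma/2$.

If $h_i<1$, then (3) gives $|u_i|\le\sqrt{h_i}\|u\|\le\pi_a$, so $f_i\ge0$. Row $i$ of $P_\ell T_\ell$ is therefore nonnegative, and the ReLU leaves it unchanged.

Thus $\sigma(P_\ell T_\ell)-P_\ell T_\ell$ is supported on rows with $h_i=1$. The coordinate vectors of those rows lie in $V$. Consequently $\operatorname{col}(P_{\ell+1})\subseteq\operatorname{col}(O_{\ell+1})\subseteq V$. ∎

**Proof of Corollary 3.** Take $V=\operatorname{col}[Z,\mathbf 1]$. Let $\bar z$, $\bar z_a$ and $\hat\Sigma$ be the empirical mean, class means and covariance. Then

$$h_i=\frac{1+(z_i-\bar z)\hat\Sigma^{-1}(z_i-\bar z)^\top}{N},\qquad
\beta_a^2=N\pi_a^2(\bar z_a-\bar z)\hat\Sigma^{-1}(\bar z_a-\bar z)^\top .$$

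By boundedness and the strong law of large numbers, $\max_ih_i=\mathcal O(1/N)$ and $\beta_a^2=o(N)$. So (3) holds for all large $N$.

Scores with columns in $V$ have loss at least $\sum_a(\|y_a-\pi_a\mathbf 1\|^2-\beta_a^2)$. The first terms add up to the loss of the best constant, which is of order $N$. ∎

## Appendix C: Proof of Theorem 3

We need a uniform Bernstein-type inequality for analytic families, of the kind established by Fefferman and Narasimhan [17]. We derive the required version from two standard facts. Rings of real-analytic germs are Noetherian local rings. In such a ring with maximal ideal $\mathfrak m$, every ideal $\mathfrak a$ satisfies $\bigcap_\nu(\mathfrak a+\mathfrak m^\nu)=\mathfrak a$ (Krull's intersection theorem).

**Lemma 3.** Let $F(x;\lambda)$ be real analytic on $\mathbb R\times\mathbb R^d$. Let $\Lambda\subset\mathbb R^d$ be compact and let $J$ be a nonempty open interval. There are rationals $c_1<\dots<c_k$ in $J$ and $K>0$ such that

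$$\max_{x\in[0,1]}|\partial_xF(x;\lambda)|\le K\max_j|F(c_j;\lambda)|\qquad\text{for all }\lambda\in\Lambda.$$

*Proof.* Fix $(x_0,\lambda_0)\in[0,1]\times\Lambda$. Let $\mathcal A$ and $\mathcal A'$ be the rings of analytic germs at $\lambda_0$ and $(x_0,\lambda_0)$, with maximal ideals $\mathfrak m$ and $\mathfrak m'$. Let $\mathfrak a\subseteq\mathcal A$ be generated by the germs $F(c;\cdot)$ with $c\in J\cap\mathbb Q$. Finitely many of these germs generate it.

For $\nu\ge1$, let $F_\nu(x)$ be the Taylor polynomial of $F(x;\cdot)$ at $\lambda_0$ of degree less than $\nu$. Let $W$ be the finite-dimensional space of polynomials of degree less than $\nu$ that lie in $\mathfrak a+\mathfrak m^\nu$. Then $F_\nu(c)\in W$ for every $c\in J\cap\mathbb Q$. By the identity theorem, $F_\nu(x)\in W$ for every real $x$.

Expanding $F_\nu(x)$ in a basis of $W$ gives coefficients analytic in $x$. Hence $F_\nu\in\mathfrak a\mathcal A'+(\mathfrak m')^\nu$. Also $F-F_\nu\in(\mathfrak m')^\nu$. Krull's theorem now gives $F\in\mathfrak a\mathcal A'$. That is,

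$$F(x;\lambda)=\sum_jH_j(x,\lambda)F(c_j;\lambda)$$

near $(x_0,\lambda_0)$, with finitely many analytic $H_j$. Differentiating in $x$ proves the bound locally. Cover $[0,1]\times\Lambda$ by finitely many such neighborhoods and take the union of their points $c_j$. ∎

**Step 1 (The labels).** Write $p$ and $y$ for the first columns of the scores and labels. The score rows are $(p_i,1-p_i)$. With $t_j$ the columns of $[G,-G]$, the next layer projects onto the vectors $F(p;\theta,G)$, where

$$F(x;\theta,G)=\theta_0+\sum_{j=1}^{2m}\theta_j\,\sigma\big((x,1-x)\,t_j\big).$$

Apply Lemma 3 with $\|\theta\|=1$, $G\in[-b,b]^{2\times m}$ and $J=(1/2-\eta,1/2+\eta)$. By linearity, its bound holds for every $\theta$. We may assume $k\ge2$.

Choose $n$ so that all $nc_j$ are integers and $N=kn\ge d_z+2$. Let $y$ consist of $k$ consecutive blocks of length $n$. Block $j$ has $nc_j$ ones followed by zeros. Let $p_*$ equal $c_j$ on block $j$.

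On each block, $y-p_*$ is non-increasing and sums to zero. Chebyshev's sum inequality gives $\langle y-p_*,p-p_*\rangle\le0$ for every non-decreasing $p$. Hence

$$\|y-p\|^2\ge\|y-p_*\|^2+\|p-p_*\|^2.\tag{9}$$

In particular, $p_*$ is the isotonic regression of $y$.

**Step 2 (An invariant set).** Choose $0<r<1/2-\eta$ such that

$$2K(2K\sqrt N+1)\,r<1$$

and $p_*$ is the only calibrated vector within distance $r$ of $p_*$. Let $\mathcal T$ be the open set of strictly increasing $p$ with $\|y-p\|^2<\|y-p_*\|^2+r^2$. We show that every admissible layer maps $\mathcal T$ into itself.

Let $p\in\mathcal T$. By (9), $\|p-p_*\|<r$, so all entries of $p$ lie in $[0,1]$. The next score is $p+f(p)$, where $f=F(\cdot\,;\theta,G)$ for some $\theta$, and $f(p)$ is the projection of $y-p$ onto the feature space.

Put $M=\max_{[0,1]}|f'|$. Then $\|f(p)-f(p_*)\|\le Mr$. Lemma 3 and $Kr<1/2$ give

$$M\le K\|f(p_*)\|\le K\|f(p)\|+M/2,$$

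so $M\le2K\|f(p)\|$. The vector $f(p_*)$ is constant on blocks, and hence orthogonal to $y-p_*$. Therefore

$$\begin{aligned}
\|f(p)\|^2&=\langle f(p),y-p\rangle\\
&=\langle f(p)-f(p_*),y-p_*\rangle+\langle f(p),p_*-p\rangle\\
&\le Mr\sqrt N+r\|f(p)\|\le(2K\sqrt N+1)\,r\,\|f(p)\|.
\end{aligned}$$

It follows that $M\le2K(2K\sqrt N+1)r<1$. Thus $x+f(x)$ is strictly increasing on $[0,1]$. The loss does not increase, so $p+f(p)\in\mathcal T$.

**Step 3 (The smashed data).** Take a strictly increasing $\zeta\in\mathcal T$ close to $p_*$. Let $Z=[\zeta,Z']$, where the $d_z-1$ columns of $Z'$ are independent and orthogonal to $\mathbf 1$, $\zeta$ and $y$. The probe is then the simple regression of $y$ on $\zeta$.

Its slope is positive when $\zeta$ is close enough to $p_*$, since $\operatorname{Cov}(y,p_*)=\operatorname{Var}(p_*)>0$. Its squared error is at most $\|y-\zeta\|^2$. So the probe lies in $\mathcal T$. Because $[Z,\mathbf 1]$ has full column rank, this remains true on a neighborhood of $Z$.

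On this neighborhood, every score lies in $\mathcal T$ by Step 2. The samples predicted to have $y_i=1$ therefore form a suffix. In each block, either all the ones or all the zeros are misclassified. Each group makes up at least a fraction $1/2-\eta$ of the block, which proves (a).

**Step 4 (The limit).** In the orthonormal case, the first column $g$ of $G_\ell$ has the closed unit disc as its support. Repeat the derivation of (5) with the uniformly bounded feature $\sigma(P_\ell g)$. Almost surely, every limit point $p$ satisfies

$$\sum_i(y_i-p_i)\,\sigma(sp_i+t)=0$$

for all $(s,t)$ near the origin. Differentiating $\nu$ times in $s$ at $s=0$ gives $\sigma^{(\nu)}(t)\sum_i(y_i-p_i)p_i^\nu=0$.

No derivative of a non-polynomial analytic function vanishes on an interval. Thus $y-p$ is orthogonal to every polynomial in $p$. By Lagrange interpolation, $p$ is calibrated. Since $\|p-p_*\|\le r$, we have $p=p_*$, which proves (b). ∎

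## Appendix D: Proof of Theorem 4

There are countably many finite sequences of rational matrices. By Lemma 2, for almost every first column of $Z$, no such sequence of rank-$C$ matrices produces a tie. Taking $A$ and $B$ to be singletons in (8) shows that each cell of each $P_\ell$ contains only one class.

Hence $P_\ell$ has $n\ge C\ge2$ cells, and $v$ is not parallel to $\mathbf 1$. The columns chosen in line 2 of Algorithm 1 have rank two. At least $C-2$ columns remain, so line 3 is possible.

The feature $(P_\ell v-\tau_j\mathbf 1)_+$ is constant on cells, positive on the first $j$ cells and zero on the rest. By triangular elimination, $V_\ell$ contains the indicators of the first $\min(k,n)$ cells. The residual $Y-P_{\ell+1}$ is constant on each cell and orthogonal to these indicators. It therefore vanishes on those cells.

If $n\le k$, then $P_{\ell+1}=Y$. Otherwise $k$ cells merge into at most $C$, and the number of cells falls by at least $k-C=m-2C+2$. There are at most $N$ cells at the start. Hence at most $k$ remain at layer $\lceil(N-C)/(k-C)\rceil$, and the next score equals $Y$. ∎
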